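# A short proof of Toh's eigenvalue bounds for preconditioned augmented systems in convex quadratic SDP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Toh constructed three classes of preconditioners for the augmented equation of an interior-point method for convex quadratic semidefinite programming. His main result bounds the spectra of the preconditioned matrices along the central path, assuming strict complementarity and, depending on the class, definiteness or nondegeneracy conditions. We give a short proof of these bounds under the same hypotheses. The key point is that the (1,1) block, once scaled by the square root of the operator $U\mapsto (XU+UX)/2$, converges as the barrier parameter tends to zero. For the indefinite block diagonal preconditioner we also obtain, under Toh's hypotheses, a lower bound on the real eigenvalues that he left open. One auxiliary perturbation rate stated in his 2006 preprint for that preconditioner is false, and we give a counterexample and a corrected statement.

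## 1 Introduction

This note concerns the convex quadratic semidefinite program

$$
(QSDP)\qquad \min_X\ \Big\{\tfrac12 X\bullet\mathcal Q(X)+C\bullet X\ :\ \mathcal A(X)=b,\ X\succeq0\Big\}. \tag{1}
$$

The variable lies in the space $\mathcal S^n$ of real symmetric matrices, which has dimension $\bar n=n(n+1)/2$ and carries the trace inner product $\bullet$. The operator $\mathcal Q$ is self-adjoint and positive semidefinite, and $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear, with $m\ge1$.

For a linear map $T$, we write $T^T$, $T^\dagger$, $\mathcal N(T)$, $\mathrm{eig}(T)$ and $\|T\|$ for its adjoint, pseudo-inverse, null space, spectrum and operator norm. The Frobenius norm is $\|\cdot\|_F$. For two sequences of positive semidefinite operators indexed by $k$, the relation $M\asymp M'$ means that $c^{-1}M'\preceq M\preceq cM'$ for some constant $c>0$ and all large $k$. It is preserved by inversion and by every congruence $M\mapsto T^TMT$, even if $T$ depends on $k$. A sequence with a positive definite limit satisfies $M\asymp I$.

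Toh [12] computes search directions for (1) by applying a Krylov method to a saddle point matrix $\mathcal B$. His main theoretical result is that, under appropriate hypotheses, three classes of preconditioners confine the spectrum to sets that do not depend on the barrier parameter $\nu$. It consists of Theorems 4.1–4.4 of [12], of which the last needs no nondegeneracy assumption. Our references to [12] are to the preprint of May 22, 2006.

The proof in [12] passes to a convergent subsequence of eigenbases and separates three scales in the (1,1) block. It then deletes the largest scale, controls the truncated matrix through a chain of block matrix lemmas, and returns to the original matrix by eigenvalue perturbation. It also quotes a theorem of Ostrowski, an estimate of Benzi and Simoncini [4], and a theorem on constraint preconditioners. We know of no other proof. Related analyses for linear SDP [13, 14, 5] likewise start by splitting the spectrum of the scaling matrix into clusters.

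We instead compare both the (1,1) block and its approximation with a single operator, the inverse of $\mathcal L_X(U)=(XU+UX)/2$. For the (1,1) block, this comparison amounts to checking that a sum of two positive semidefinite operators has a trivial null space. The uniform bounds for the preconditioned matrices then follow from Rayleigh quotients, without subsequences, truncation or perturbation. Truncated matrices appear below only because some statements of [12] refer to them. Beyond elementary linear algebra, we use the continuity of eigenvalues and of the semidefinite square root, and Weyl's inequality [7].

Several ingredients are known. The identity in Lemma 2.1 expresses the agreement of the Nesterov–Todd and Alizadeh–Haeberly–Overton directions on the central path; see [11]. For linear SDP, the Jacobian of the latter direction is nonsingular at a nondegenerate, strictly complementary solution [2]. Our scaling is a semidefinite counterpart of the $K_{2.5}$ formulation of Ghannad, Orban and Saunders [6] for quadratic programs, which is the closest earlier idea; see [3] for another formulation with bounded spectrum. The eigenvector arguments in Lemma 4.1 are in the manner of [10, 4], and Theorem 4.2(a) is due to Keller, Gould and Wathen [8]. All of these ingredients are proved here in the form we need.

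Section 2 fixes the setting, and Section 3 proves the comparison with $\mathcal L_X^{-1}$. Section 4 deduces the eigenvalue bounds in two independent parts. A reader interested only in Theorem 4.4 of [12] can skip Part I.

## 2 The augmented matrix on the central path

Fix $\rho\ge0$ and put $\mathcal Q_\rho=\mathcal Q+\rho\mathcal A^T\mathcal A$. Given $X,S\succ0$, let $W\succ0$ be the Nesterov–Todd scaling matrix, defined by $WSW=X$. The augmented matrix is

$$
\mathcal B=\begin{bmatrix}-\mathcal K&\mathcal A^T\\ \mathcal A&0\end{bmatrix},\qquad \mathcal K=\mathcal D+\mathcal Q_\rho,\qquad \mathcal D(U)=W^{-1}UW^{-1}. \tag{2}
$$

From the standing hypotheses of [12, Section 3] we need only the following.

**Assumption A1.** The map $\mathcal A$ is surjective. The matrices $X^k,S^k\succ0$ satisfy $X^kS^k=\nu_kI$ with $\nu_k\to0$, and $(X^k,S^k)\to(X^*,S^*)$.

**Assumption A2.** The limit is strictly complementary: $X^*+S^*\succ0$.

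We suppress the index $k$. Estimates are asserted for all large $k$, with constants independent of $k$.

**Definition 2.1.** The following conditions will be imposed only where stated.

- **(Q)** $\mathcal Q_\rho$ is positive definite on $\{U\in\mathcal S^n:S^*U=0\}$.
- **(P)** *Primal nondegeneracy:* $X^*\mathcal A^T(y)=0$ implies $y=0$.
- **(D)** *Dual nondegeneracy:* $\mathcal A$ is injective on $\{U\in\mathcal S^n:S^*U=0\}$.

In the notation of [12], the spaces $\{U:S^*U=0\}$ and $\{U:X^*U=0\}$ are the ranges of $\mathcal P_1^*$ and $\mathcal P_3^*$. So (Q) is the hypothesis $(\widetilde{\mathcal Q}^*_\rho)_{11}\succ0$ made there, and (P) and (D) are the notions of [1] used in [12, Definition 3.1].

Let $p_1,\dots,p_n$ be orthonormal eigenvectors of $X$, with eigenvalues $x_1\ge\dots\ge x_n$. They are also eigenvectors of $S$, with eigenvalues $s_i=\nu/x_i$. The matrices $E_{ij}=p_ip_j^T+p_jp_i^T$, $i\le j$, form an orthogonal basis of $\mathcal S^n$. For $Z\in\mathcal S^n$, define the self-adjoint operator $\mathcal L_Z(U)=(ZU+UZ)/2$ on $\mathcal S^n$.

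**Lemma 2.1.** *(a) If $Z\succeq0$, then $\mathcal L_Z\succeq0$ and $\mathcal N(\mathcal L_Z)=\{U:ZU=0\}$.*

*(b) Under A1, the operators $\mathcal L_X$ and $\mathcal L_S$ commute, and $\mathcal D=\mathcal L_X^{-1}\mathcal L_S$.*

**Proof.** (a) We have $U\bullet\mathcal L_Z(U)=\|Z^{1/2}U\|_F^2$.

(b) Since $W=X/\sqrt\nu$, each $E_{ij}$ is an eigenvector of $\mathcal L_X$, $\mathcal L_S$ and $\mathcal D$. The respective eigenvalues are

$$
\frac{x_i+x_j}2,\qquad \frac{s_i+s_j}2,\qquad \frac{\nu}{x_ix_j}=\frac{s_is_j}{\nu}=\frac{s_i+s_j}{x_i+x_j}. \tag{3}
$$

This proves both claims. ∎

It remains to describe Toh's approximations of $\mathcal K$. Let $r=\operatorname{rank}X^*$. Let $\mathcal V_1,\mathcal V_2,\mathcal V_3$ be spanned by the $E_{ij}$ with $j\le r$, with $i\le r<j$, and with $r<i$, respectively. Statements about a zero subspace are understood to be void. By A1 and A2, the numbers $x_1,\dots,x_r,s_{r+1},\dots,s_n$ have positive limits, and the other $x_i$ and $s_i$ tend to zero. Hence (3) gives

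$$
\mathcal L_X\asymp I\ \text{ on }\mathcal V_3^\perp,\qquad \mathcal L_S\asymp I\ \text{ on }\mathcal V_1^\perp,\qquad \mathcal D_3:=\mathcal D|_{\mathcal V_3}\asymp\nu^{-1}I. \tag{4}
$$

**Definition 2.2.** A sequence of self-adjoint operators $\mathcal H=\mathrm{diag}(\mathcal H_1,\mathcal H_2,\mathcal H_3)$ on $\mathcal V_1\oplus\mathcal V_2\oplus\mathcal V_3$ is *admissible* if, for some positive constants $\underline\sigma_j,\overline\sigma_j$,

$$
\underline\sigma_jI\preceq\mathcal H_j\preceq\overline\sigma_jI\quad(j=1,2),\qquad \mathcal D_3\preceq\mathcal H_3\preceq\mathcal D_3+\overline\sigma_3I.
$$

This is condition (28) of [12]. Together with (4), it implies

$$
\|\mathcal H_3^{-1}\|\le\|\mathcal D_3^{-1}\|=O(\nu),\qquad \|\mathcal H^{-1}\|\le\max\{\underline\sigma_1^{-1},\underline\sigma_2^{-1},\|\mathcal D_3^{-1}\|\}. \tag{5}
$$

## 3 Conditioning of the scaled blocks

**Theorem 3.1.** *Assume A1 and A2.*

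*(a) We have $\mathcal K\preceq c\,\mathcal L_X^{-1}$ for some constant $c$. If (Q) holds, then $\mathcal K\asymp\mathcal L_X^{-1}$.*

*(b) Every admissible $\mathcal H$ satisfies $\mathcal H\asymp\mathcal L_X^{-1}$.*

*(c) If (P) holds, then $\mathcal A\mathcal L_X\mathcal A^T\asymp I$.*

**Proof.** Put $\mathcal R=\mathcal L_X^{1/2}$. By Lemma 2.1(b), $\mathcal R\mathcal D\mathcal R=\mathcal L_S$. Moreover, $\mathcal R$ commutes with $\mathcal L_S$, so its limit $\mathcal R_*=\mathcal L_{X^*}^{1/2}$ commutes with $\mathcal L_{S^*}$.

(a) The upper bound follows from the convergence

$$
\mathcal R\mathcal K\mathcal R=\mathcal L_S+\mathcal R\mathcal Q_\rho\mathcal R\ \longrightarrow\ \mathcal L_{S^*}+\mathcal R_*\mathcal Q_\rho\mathcal R_*. \tag{6}
$$

We show that the limit is positive definite under (Q). Let $U$ lie in its null space, and put $V=\mathcal R_*(U)$. Both summands are positive semidefinite, so $\mathcal L_{S^*}(U)=0$ and $V\bullet\mathcal Q_\rho(V)=0$. By commutativity $\mathcal L_{S^*}(V)=0$, and (Q) forces $V=0$. Lemma 2.1(a) now gives $X^*U=S^*U=0$. Hence $U=0$ by A2.

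(b) The operator $\mathcal R\mathcal H\mathcal R$ is block diagonal. On $\mathcal V_3^\perp$ it is $\asymp\mathcal L_X$. On $\mathcal V_3$ it lies between $\mathcal L_S$ and $\mathcal L_S+\overline\sigma_3\mathcal L_X$. By (4) and the boundedness of $\mathcal L_X$, we get $\mathcal R\mathcal H\mathcal R\asymp I$.

(c) The limit $\mathcal A\mathcal L_{X^*}\mathcal A^T$ is positive definite by (P) and Lemma 2.1(a). ∎

## 4 Spectra of the preconditioned matrices

### 4.1 Part I: block diagonal preconditioners

For a symmetric matrix $N\succ0$ and any real matrix $L$ of compatible size, put

$$
G_\pm(N,L)=\begin{bmatrix}\mp N&\pm L^T\\ L&0\end{bmatrix}.
$$

We attach the following *parameters* to the pair $(N,L)$. The interval $[\underline\theta,\overline\theta]$ is the smallest one containing $1$ and $\mathrm{eig}(N)$. The numbers $\mu_{\min},\mu_{\max}$ are the extreme eigenvalues of $LN^{-1}L^T$, and

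$$
\sigma_{\min}=\sqrt{1+4\mu_{\min}},\qquad \sigma_{\max}=\sqrt{1+4\mu_{\max}}.
$$

**Lemma 4.1.** *(a) The spectrum of $G_+$ lies in*

$$
\Big[-\overline\theta\,\tfrac{\sigma_{\max}+1}2,\,-\underline\theta\,\tfrac{\sigma_{\min}+1}2\Big]\ \cup\ \big[-\overline\theta,-\underline\theta\big]\ \cup\ \Big[\underline\theta\,\tfrac{\sigma_{\min}-1}2,\ \overline\theta\,\tfrac{\sigma_{\max}-1}2\Big]. \tag{7}
$$

*(b) The spectrum of $G_-$ lies in*

$$
[0,\overline\theta]\ \cup\ \big\{\lambda\in\mathbb C:\ \underline\theta/2\le\operatorname{Re}\lambda\le\overline\theta/2,\ \ |\operatorname{Im}\lambda|\le\|L\|\big\}. \tag{8}
$$

*(c) Every eigenvalue of $G_+$ or $G_-$ has modulus at least $\eta=\underline\theta\min\{1,(\sigma_{\min}-1)/2\}$.*

**Proof.** (a) Let $G_+[u;y]=\lambda[u;y]$, with $[u;y]$ real and nonzero, and suppose $-\lambda\notin[\underline\theta,\overline\theta]$. Then $u=(N+\lambda I)^{-1}L^Ty$, so we may normalize $\|y\|=1$. Put $w=N^{-1/2}L^Ty$ and $\mu=\|w\|^2\in[\mu_{\min},\mu_{\max}]$. The function $t\mapsto t/(t+\lambda)$ is continuous on $[\underline\theta,\overline\theta]$. Hence, for some $\theta$ in this interval,

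$$
\lambda=y^TLu=w^TN(N+\lambda I)^{-1}w=\frac{\mu\theta}{\theta+\lambda}.
$$

Thus $\lambda$ equals $f_-(\theta,\mu)$ or $-f_+(\theta,\mu)$, where $f_\pm(\theta,\mu)=\frac12\big(\sqrt{\theta^2+4\theta\mu}\pm\theta\big)$. These functions are homogeneous of degree one and nondecreasing in $\mu$. They are also nondecreasing in $\theta$, since $\theta+2\mu\ge\sqrt{\theta^2+4\theta\mu}$. As $\underline\theta\le1\le\overline\theta$, the point $(\theta,\mu)$ lies componentwise between $\underline\theta\,(1,\mu_{\min})$ and $\overline\theta\,(1,\mu_{\max})$. Therefore

$$
\underline\theta f_\pm(1,\mu_{\min})\le f_\pm(\theta,\mu)\le\overline\theta f_\pm(1,\mu_{\max}),
$$

which gives (7).

(b) Let $[u;y]$ be an eigenvector of $G_-$ for $\lambda\ne0$. Then $y=Lu/\lambda$, so we may normalize $\|u\|=1$. Multiplying the first block equation by $\lambda u^*$ gives

$$
\lambda^2-(u^*Nu)\lambda+\|Lu\|^2=0.
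$$

If the roots of this quadratic are real, they are nonnegative and their sum is at most $\overline\theta$. Otherwise they have real part $u^*Nu/2$ and modulus $\|Lu\|$.

(c) The matrices $G_+$ and $G_-$ differ only in the sign of a block row, and $G_+$ is symmetric. So (a) gives $\|G_-z\|=\|G_+z\|\ge\eta\|z\|$ for every complex vector $z$. ∎

Toh's first class of preconditioners is $\Phi_\pm=\mathrm{diag}(\pm\mathcal H,\widehat S)$, where $\mathcal H$ is admissible and $\widehat S\asymp I_m$. Put

$$
N=\mathcal H^{-1/2}\mathcal K\mathcal H^{-1/2},\qquad L=\widehat S^{-1/2}\mathcal A\mathcal H^{-1/2}.
$$

Let $N_0$ be the principal block of $N$ on $\mathcal V_3^\perp$, and let $L_0$ be the restriction of $L$ to $\mathcal V_3^\perp$. Then $G_\pm(N_0,L_0)$ are the truncated matrices $G^k_{\rho,\pm}$ of [12]. The parameters of $(N_0,L_0)$ are the numbers $\underline\theta^k,\overline\theta^k,\sigma^k_{\min},\sigma^k_{\max}$ used there.

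**Theorem 4.1.** *Assume A1 and A2. Let $\mathcal H$ be admissible and $\widehat S\asymp I$.*

*(a) The conclusions of Lemma 4.1 hold for $\Phi_\pm^{-1}\mathcal B$ with the parameters of $(N,L)$, and for $G_\pm(N_0,L_0)$ with those of $(N_0,L_0)$.*

*(b) If (Q) and (P) hold, there are positive constants $c_1,\dots,c_5$ such that $\|L_0\|\le\|L\|\le c_5$ and the parameters of both pairs satisfy*

$$
2c_1<\underline\theta\le\overline\theta<c_2,\qquad 1<c_3<\sigma_{\min}\le\sigma_{\max}<c_4.
$$

*In particular, the eigenvalues of all four matrices in (a) are bounded and bounded away from zero.*

*(c) Let $\epsilon=\sqrt\nu\max\{\|\mathcal Q_\rho\|,\|\mathcal A\|\}$ and $d=\dim\mathcal V_3$. The eigenvalues of $\Phi_\pm^{-1}\mathcal B$ can be paired with those of $\mathrm{diag}(G_\pm(N_0,L_0),\mp I_d)$, with errors $O(\epsilon)$ for $\Phi_+$ and $o(1)$ for $\Phi_-$. Every eigenvalue of $\Phi_-^{-1}\mathcal B$ is within $O(\epsilon)$ of the set (8) formed from $(N_0,L_0)$.*

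**Proof.** (a) Conjugation by $\Phi_+^{1/2}$ turns $\Phi_\pm^{-1}\mathcal B$ into $G_\pm(N,L)$. Apply Lemma 4.1 to each pair.

(b) Theorem 3.1 gives $N\asymp I$ and $LL^T\asymp I$. Hence $N_0\asymp I$ as well. By (5), $L_0L_0^T=LL^T+O(\nu)$, so $L_0L_0^T\asymp I$. It follows that $LN^{-1}L^T\asymp I$ and $L_0N_0^{-1}L_0^T\asymp I$, which yields all the stated inequalities.

(c) Let $\Pi$ be the orthogonal projector onto $\mathcal V_3$. It commutes with $\mathcal D$ and $\mathcal H$. By (5) and $\|\mathcal D_3-\mathcal H_3\|\le\overline\sigma_3$, we have $L\Pi=O(\epsilon)$ and

$$
(N-I)\Pi=\mathcal H^{-1/2}\mathcal Q_\rho\mathcal H^{-1/2}\Pi+\Pi\mathcal H^{-1/2}(\mathcal D-\mathcal H)\mathcal H^{-1/2}\Pi=O(\epsilon)+O(\nu)=O(\epsilon).
$$

Thus, with the coordinates of $\mathcal V_3$ placed last,

$$
G_\pm(N,L)=\mathrm{diag}(G_\pm(N_0,L_0),\mp I_d)+O(\epsilon).
$$

Weyl's inequality says that the ordered eigenvalues of two symmetric matrices differ by at most the norm of their difference. This settles the case of $\Phi_+$. For $\Phi_-$, both matrices are bounded, by Theorem 3.1(a),(b) and (5). The pairing then follows because the multiset of eigenvalues is uniformly continuous on bounded sets of matrices.

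Finally, $N=\mathrm{diag}(N_0,I_d)+O(\epsilon)$ and $L=[L_0,0]+O(\epsilon)$. So the numbers $\underline\theta$, $\overline\theta$ and $\|L\|$ change by $O(\epsilon)$ on passing from one pair to the other. The last claim now follows from (a). ∎

**Remark 4.1.** Part (b) shows that the real eigenvalues of $G_-(N_0,L_0)$ stay away from zero under (Q) and (P). This was left open in [12, Remark 4.1].

Theorem 4.2(a) of [12] asserts the pairing in part (c) with error $O(\epsilon)$ for $\Phi_-$ too. However, $G_-$ can have nontrivial Jordan blocks (see [9]), and the next example shows that this rate is false in general.

**Example 1.** Take $n=2$, $\rho=0$, $\mathcal Q=I$, $\mathcal A(X)=\operatorname{tr}X$, $b=1$ and $C=\mathrm{diag}(0,2)$. The central path equations $\operatorname{tr}X=1$, $S=C+X-yI$, $XS=\nu I$ are solved by

$$
X=\mathrm{diag}(1-t,t),\qquad S=\nu X^{-1},\qquad \nu=\frac{t(1-t)(1+2t)}{1-2t},\qquad 0<t<\tfrac12.
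$$

As $t\to0$ we get $X^*=\mathrm{diag}(1,0)$ and $S^*=\mathrm{diag}(0,1)$. The problem and its dual are strictly feasible, and A1, A2, (Q), (P) and (D) all hold.

Each $\mathcal V_j$ is a line, and (3) gives $\mathcal K=\mathrm{diag}(\kappa_1,\kappa_2,\kappa_3)$ with $\kappa_1\to1$, $\kappa_2\to2$ and $\nu\kappa_3\to1$. Choose $\widehat S=2/\kappa_1$ and the admissible operator $\mathcal H=\mathrm{diag}(\kappa_1/2,\kappa_2/2,\kappa_3)$. Then

$$
N=\mathrm{diag}(2,2,1),\qquad L=[1,0,\delta],\qquad \delta^2=\kappa_1/(2\kappa_3)\sim\nu/2.
$$

The characteristic polynomial of $\Phi_-^{-1}\mathcal B$ is

$$
\det(\lambda I-N)\,\big(\lambda+L(\lambda I-N)^{-1}L^T\big)=(\lambda-2)\big[(\lambda-1)^3+\delta^2(\lambda-2)\big].
$$

One eigenvalue is $2$. The other three tend to $1$, and therefore satisfy $|\lambda-1|\sim(\nu/2)^{1/3}$. So no eigenvalue equals $1+O(\sqrt\nu)$, although $d=1$.

### 4.2 Part II: constraint preconditioners

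The other two classes of [12] both have the form

$$
\Psi=\begin{bmatrix}-\mathcal H&\mathcal A^T\\ \mathcal A&0\end{bmatrix},\qquad \mathcal H\succ0.
$$

This matrix is nonsingular because $\mathcal A$ is surjective. The choice $\mathcal H=\mathcal D$ gives the preconditioner called $\Omega^k$ in [12].

Let the columns of $Z$ be an orthonormal basis of $\mathcal N(\mathcal A\mathcal H^{-1/2})$, and put

$$
Y=\mathcal H^{-1/2}Z,\qquad \mathbf G=Y^T\mathcal KY.
$$

The columns of $Y$ form a basis of $\mathcal N(\mathcal A)$, and $Y^T\mathcal HY=I$. Let $\mathcal A_1$ be the restriction of $\mathcal A$ to $\mathcal V_1$. As in [12], let $\underline\tau>0$ be a constant with $\mathcal D\succeq\underline\tau I$ on $\mathcal V_1^\perp$. Such a constant exists by Lemma 2.1(b) and (4).

**Theorem 4.2.** *Assume A1 and A2, and let $\mathcal H\succ0$.*

*(a) The eigenvalues of $\Psi^{-1}\mathcal B$ are $1$, repeated $2m$ times, together with the $\bar n-m$ eigenvalues of $\mathbf G$.*

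*(b) If $\mathcal H$ is admissible and (Q) holds, then $\mathrm{eig}(\mathbf G)\subset[c_1,c_2]$ for some positive constants $c_1,c_2$.*

*(c) If $\mathcal H$ is admissible and $\mathcal D\preceq\mathcal H\preceq\mathcal K$, then*

$$
\mathrm{eig}(\mathbf G)\subset1+\big[0,\ \|\mathcal Q_\rho\|\max\{\underline\sigma_1^{-1},\underline\sigma_2^{-1},O(\nu)\}\big].
$$

*(d) If $\underline\beta\mathcal K\preceq\mathcal H\preceq\overline\beta\mathcal K$ with $\underline\beta,\overline\beta>0$, then $\mathrm{eig}(\mathbf G)\subset[1/\overline\beta,\,1/\underline\beta]$.*

*(e) If $\mathcal H=\mathcal D$ and (D) holds, then $\|\mathcal A_1^\dagger\|$ is bounded and*

$$
\mathrm{eig}(\mathbf G)\subset1+\big[0,\ \|\mathcal Q_\rho\|\big(\|\mathcal A_1^\dagger\|^2\|\mathcal A\|^2+1\big)/\underline\tau\big].
$$

**Proof.** (a) Choose $Y'$ with $\mathcal AY'=I_m$, so that $[Y',Y]$ is invertible. Congruence by $\mathrm{diag}([Y',Y],I_m)$ turns $\mathcal B-\lambda\Psi$ into

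$$
\begin{bmatrix}*&*&(1-\lambda)I_m\\ *&\lambda I-\mathbf G&0\\ (1-\lambda)I_m&0&0\end{bmatrix}.
$$

Its determinant is $\pm(1-\lambda)^{2m}\det(\lambda I-\mathbf G)$, which proves (a).

For the remaining parts, let $\mathbf Gv=\lambda v$ with $v\ne0$. Then $U=Yv$ is a nonzero element of $\mathcal N(\mathcal A)$, and

$$
\lambda=\frac{U\bullet\mathcal K(U)}{U\bullet\mathcal H(U)}. \tag{9}
$$

(b) Theorem 3.1 gives $\mathcal K\asymp\mathcal L_X^{-1}\asymp\mathcal H$. Apply (9).

(c) We have $\mathcal H\preceq\mathcal K\preceq\mathcal H+\mathcal Q_\rho$, so $1\le\lambda\le1+\|\mathcal Q_\rho\|\|\mathcal H^{-1}\|$. Apply (5).

(d) This is immediate from (9).

(e) By (D) and Lemma 2.1(a), the operator $\mathcal L_S+\mathcal A^T\mathcal A$ has a positive definite limit. On $\mathcal V_1$ we have $\mathcal L_S\preceq s_rI$, and $s_r\to0$. Hence $\mathcal A_1^T\mathcal A_1\asymp I$, so $\mathcal A_1$ is injective and $\|\mathcal A_1^\dagger\|$ is bounded.

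Write $U=U_1+U'$ with $U_1\in\mathcal V_1$ and $U'\in\mathcal V_1^\perp$. From $\mathcal A(U)=0$ we get $U_1=-\mathcal A_1^\dagger\mathcal A(U')$. Therefore

$$
0\le U\bullet\mathcal Q_\rho(U)\le\|\mathcal Q_\rho\|\big(\|\mathcal A_1^\dagger\|^2\|\mathcal A\|^2+1\big)\|U'\|_F^2,\qquad U\bullet\mathcal D(U)\ge\underline\tau\|U'\|_F^2.
$$

Substituting these in (9) completes the proof. ∎

**Remark 4.2.** (a) The explicit estimates in parts (c)–(e) follow Toh's arguments, shortened by the use of (9).

(b) Theorem 4.2(b), and Theorem 4.1(b) for the pair $(N,L)$, use admissibility only through the relation $\mathcal H\asymp\mathcal L_X^{-1}$. Under their other hypotheses, they therefore also hold for $\mathcal H=\mathcal L_X^{-1}$. Applying $\mathcal H^{-1}$ then takes one matrix product and requires neither an eigenvalue decomposition nor the rank $r$. A Schur complement preconditioner of a related form appears for linear SDP in [14, Section IV]. We have not tested this choice numerically.

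Table 1 locates each statement of [12] in the present note.

*Table 1: Correspondence with the theorems of [12].*

| Statement in [12] | Preconditioner | Proved in |
|---|---|---|
| Theorem 4.1 | $\Phi_+$ | Theorem 4.1 |
| Theorem 4.2 | $\Phi_-$ | Theorem 4.1, with the pairing rate corrected (Example 1) |
| Theorem 4.3 | $\Omega$ | Theorem 4.2(a),(e) |
| Theorem 4.4 | $\Psi$ | Theorem 4.2(a)–(d) |

## 5 Conclusion

Along a convergent central path, the scaled (1,1) block has the limit (6). Under strict complementarity and (Q), this limit is positive definite, and the block is spectrally equivalent to every admissible approximation of it. This observation replaces the block asymptotics of [12]. Together with elementary Rayleigh quotient estimates, it recovers every assertion of Theorems 4.1–4.4 there under the original hypotheses, apart from the one rate refuted by Example 1. As in [12], the results concern points on the central path.
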